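# QUASI-MONOTONE QUASI-VARIATIONAL INEQUALITIES OVER PRODUCT SETS: SEPARABLE CONSTRAINT SETS NEED NO INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Cao Van, and Salas proved an existence theorem for quasi-variational inequalities over finite products of weakly compact convex subsets of Banach spaces. They assumed quasi-monotone and locally upper sign-continuous component operators, weakly closed constraint maps whose values are convex with nonempty interior, and net-lower sign-continuity. Without interior points they needed proper quasi-monotonicity. We show that neither interior points nor proper quasi-monotonicity is needed when the constraint sets are separable, with net-lower sign-continuity imposed either on these sets or on their quasi-relative interiors. In the first case we also allow nonseparable sets, provided that the component operator contains a zero-free, norm-to-weak\* upper semicontinuous map with nonempty weak\* compact values. Our theorem contains theirs, allows countably many factors, and covers problems in which no parametrized Minty inequality has a solution.

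**Key words.** quasi-variational inequality, quasi-monotone operator, product sets, quasi-relative interior, continuous selection, net-lower sign-continuity

**AMS subject classifications.** 49J40, 49J53, 47H05, 54C65

## 1. Introduction

Let $C$ be a subset of a locally convex space $X$, and let $K:C\rightrightarrows C$ and $T:C\rightrightarrows X^*$. The associated quasi-variational inequality asks for a point $x\in C$ such that

1. $x\in K(x)$; and
2. some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$.

Tan's classical theorem [19] treats upper semicontinuous operators. Much less continuity suffices under generalized monotonicity. When $K$ is constant, convex, and weakly compact, Aussel and Hadjisavvas [3] obtained solutions from quasi-monotonicity and local upper sign-continuity alone. Aussel and Cotrina [2] adapted this approach to moving constraints.

In games and economic models, $C$, $K$, and $T$ are products, and these two properties do not pass from the factors to $T$. Aussel, Cao Van, and Salas [1] overcame this difficulty with their notion of *net-lower sign-continuity*. Their main theorem [1, Theorem 2.6] requires every constraint set to have an interior point. Since these sets are weakly compact, the spaces must then be reflexive. Even in finite dimensions, the requirement excludes mixed strategies and equality constraints. For sets without interior, [1, Corollary 4.7] assumes proper quasi-monotonicity instead.

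The other results for quasi-monotone problems known to us have similar restrictions. Unbounded constraints are treated in [4, 18], and the product result [18, Theorem 3.3] keeps the interior assumption. The theorems under generalized monotonicity in [8, 10] use proper quasi-monotonicity, and [9] uses a finite intersection property. These hypotheses lead to a solution of a Minty problem, from which the desired solution is recovered.

We prove an existence theorem that does not require Minty solutions. For separable constraint sets, it removes the interior assumption from [1, Theorem 2.6] without strengthening quasi-monotonicity. It also retains the nonseparable cases of that theorem, adds nonseparable cases under an upper semicontinuity assumption, and allows countably many factors. As in [1], the constraint maps need not be lower semicontinuous.

Two ingredients of the proof come from earlier work. The map of points at which the Minty inequality fails is combined with selection theorems in [10] and [8, Theorem 3.1], for properly quasi-monotone problems with lower semicontinuous constraints. Selections avoiding the proper closed faces of a convex set are due to Michael [15], and Castellani and Giuli [6, 7] applied them to quasi-equilibrium problems. We project such a selection onto the constraint sets and convexify the resulting discontinuous map. The main step is to show that every fixed point of the convexified map is a solution.

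Section 2 contains the definitions, an example, and the main theorem. Section 3 studies the failure of the Minty inequality. Section 4 proves the existence results, and section 5 records what remains open.

## 2. Preliminaries and problem formulation

### 2.1. Preliminary notions and notation

Let $Y$ be a real Banach space, $A\subseteq Y$ a nonempty closed convex set, and $T:A\rightrightarrows Y^*$. We put
$$S(T,A)=\{z\in A:\ \exists z^*\in T(z)\ \ \forall y\in A,\ \langle z^*,y-z\rangle\ge0\}$$
and $S^*(T,A)=S(T\setminus\{0\},A)$.

**Definition 2.1** (see [1, 3, 13]). The map $T$ is

- *quasi-monotone* if $\langle y^*,z-y\rangle>0$ implies $\langle z^*,z-y\rangle\ge0$, for all $y^*\in T(y)$ and $z^*\in T(z)$;
- *properly quasi-monotone* if, whenever $y_1,\dots,y_m\in A$ and $z\in\operatorname{conv}\{y_1,\dots,y_m\}$, some $j$ satisfies $\langle y^*,y_j-z\rangle\ge0$ for all $y^*\in T(y_j)$;
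- *upper sign-continuous* if, for all $y,z\in A$ and with $y_t=z+t(y-z)$,
$$\Big(\forall t\in\,]0,1[,\ \inf_{y^*\in T(y_t)}\langle y^*,y-z\rangle\ge0\Big)\implies\sup_{z^*\in T(z)}\langle z^*,y-z\rangle\ge0;$$
- *locally upper sign-continuous* if each $z\in A$ has a convex neighbourhood $V$ and an upper sign-continuous map $\Phi:V\cap A\rightrightarrows Y^*$ with nonempty convex $w^*$-compact values such that $\Phi(y)\subseteq T(y)\setminus\{0\}$ on $V\cap A$.

The *quasi-relative interior* $\operatorname{qri}A$ consists of the points $z\in A$ such that every $\psi\in Y^*$ attaining its maximum over $A$ at $z$ is constant on $A$ [5]. It equals $\operatorname{int}A$ when the latter is nonempty, and it is the relative interior in finite dimensions. Such points were used for quasi-monotone variational inequalities in [14].

**Definition 2.2.** A set $D$ is a *test set* of $A$ if $D=A$ or $D=\operatorname{qri}A\neq\emptyset$.

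If $z\in A$ and $y\in D$, then $]z,y]\subseteq D$. Indeed, a functional maximized over $A$ at a point of $]z,y]$ is also maximized at $y$. In particular, $D$ is dense in $A$. The *extended Minty solution set* of [1] is
$$M^E(T,D)=\{z\in A:\ \langle y^*,z-y\rangle\le0\ \ \forall y\in D,\ \forall y^*\in T(y)\}.$$

**Proposition 2.3.** *If $A$ is weakly compact and $D$ is a test set of $A$, then $M^E(T,D)\ne\emptyset$ in each of the following cases:*

(i) *$T$ is properly quasi-monotone* [11, Theorem 5.1];

(ii) *$D=\operatorname{int}A$, and $T$ is quasi-monotone and locally upper sign-continuous* [1, Proposition 3.8].

Besides Sion's minimax theorem [17], we use three classical facts.

- **Fixed points** [12]. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
- **Selections** [15, Lemma 5.2]. A lower semicontinuous map $H$ from a metrizable space to the nonempty closed convex subsets of a separable Banach space has continuous selections $h_1,h_2,\dots$ such that $\{h_k(x):k\ge1\}$ is dense in $H(x)$ for every $x$.
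- **Barycenters** [16, Proposition 1.2]. If $G$ is a compact subset of a Hausdorff locally convex space, then $z\in\overline{\operatorname{conv}}\,G$ if and only if $z$ is the barycenter of a Radon probability measure on $G$.

### 2.2. Product-type set-valued maps

Throughout, $I$ is a nonempty finite or countable set. For $i\in I$, $C_i$ is a nonempty weakly compact convex subset of a Banach space $X_i$. We write $C=\prod_iC_i$ and $x=(x_i,x_{-i})$. The *weak* and *strong* topologies on $C$ are the products of the weak and norm topologies, respectively.

Given $T_i:C\rightrightarrows X_i^*$ and $K_i:C\rightrightarrows C_i$, we consider the problem
$$\text{find }\bar x\in C\text{ such that }\ \bar x_i\in S^*\big(T_i(\cdot,\bar x_{-i}),K_i(\bar x)\big)\quad\forall i\in I.\tag{2.1}$$
For finite $I$, let $T=\prod_iT_i$ and $K=\prod_iK_i$. Write $QVI(T,K)$ for the solution set of the problem in section 1, and $QVI^*(T,K)=QVI(T\setminus\{0\},K)$. Summing the component inequalities shows that every solution of (2.1) belongs to $QVI^*(T,K)$.

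Suppose that $K_i$ has nonempty closed convex values. A *test map* for $K_i$ is a map $D_i$ such that each $D_i(x)$ is a test set of $K_i(x)$. We put
$$\sigma_i(x,y,z)=\sup\{\langle y^*,z-y\rangle:\ y^*\in T_i(y,x_{-i})\},\qquad M_i(x)=M^E\big(T_i(\cdot,x_{-i}),D_i(x)\big).$$
The next definition is [1, Definition 3.1] for the weak topologies.

**Definition 2.4.** The pair $(T_i,D_i)$ is *weakly net-lower sign-continuous* if the following holds for every net $(x^\alpha,z^\alpha)$ converging weakly to $(x,z)$ in $\operatorname{Gr}K_i$ and every $y\in D_i(x)$. If
$$\limsup_\beta\sigma_i(x^\beta,y^\beta,z^\beta)\le0$$
for all subnets and all choices $y^\beta\in D_i(x^\beta)$ converging weakly to $y$, then $\sigma_i(x,y,z)\le0$.

The proofs in [1] apply a fixed point theorem to $\prod_iM_i$. Without interior points, this map can be empty everywhere, even if relative interiors are used as test sets.

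**Example 1.** Let $C_1=C_2=\Delta$ be the unit simplex of $\mathbb R^3$. With indices modulo 3, put $v_k=e_{k+1}-e_{k-1}$ and
$$\theta(y)=(1,1,1)+\sum_{k=1}^3\max\{y_k-\tfrac34,0\}\,v_k.$$
For arbitrary functions $\rho_i:C\to[1,\infty[$, define
$$T_i(y,x_{-i})=\{\rho_i(y,x_{-i})\theta(y)\},\qquad K_i(x)=\tfrac1{20}x_{-i}+\tfrac{19}{20}\Delta.$$
Then each $T_i(\cdot,x_{-i})$ is quasi-monotone and locally upper sign-continuous, and $(T_i,K_i)$ is net-lower sign-continuous. However, $M_i(x)=\emptyset$ for every $x$ and either choice of test set.

*Proof.* The vector $(1,1,1)$ annihilates $\Delta-\Delta$, and the sets $U_k=\{y\in\Delta:y_k>3/4\}$ are disjoint. Suppose that both $\langle\theta(y),z-y\rangle$ and $\langle\theta(z),y-z\rangle$ are positive. Then $y$ and $z$ lie in two different sets $U_k$, and we may assume that $y\in U_k$ and $z\in U_{k-1}$. This gives $\langle v_k,z-y\rangle<\frac14-\frac34+\frac14<0$, a contradiction. Hence $\theta$ is quasi-monotone. It is continuous and never zero, so it is locally upper sign-continuous. Multiplication by $\rho_i$ preserves both properties.

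In Definition 2.4, take $y^\alpha=y+(x^\alpha_{-i}-x_{-i})/20\in K_i(x^\alpha)$. If $\sigma_i(x,y,z)>0$, then
$$\liminf_\alpha\sigma_i(x^\alpha,y^\alpha,z^\alpha)\ge\langle\theta(y),z-y\rangle>0.$$
This proves net-lower sign-continuity.

Finally, $y^k=0.78e_k+0.06e_{k+1}+0.16e_{k-1}$ lies in $U_k\cap\operatorname{qri}K_i(x)$. Since $\sum_k\langle v_k,z-y^k\rangle=0.3$ for every $z$, no $z$ belongs to $M_i(x)$. □

Our main result, proved in section 4, covers this example.

**Theorem 2.5.** *Let $I$ be finite or countable. For each $i\in I$, let $C_i$ be a nonempty weakly compact convex subset of a Banach space $X_i$, and assume that*

(i) *$K_i$ has a weakly closed graph and nonempty convex values;*

(ii) *for each $x_{-i}$, the map $T_i(\cdot,x_{-i})$ is quasi-monotone and locally upper sign-continuous on $C_i$;*

(iii) *$(T_i,D_i)$ is weakly net-lower sign-continuous for some test map $D_i$ of $K_i$;*

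(iv) *one of the following holds:*

- (a) *for each $x\in C$, the set $K_i(x)$ is separable, or $D_i(x)=\operatorname{int}K_i(x)$, or $T_i(\cdot,x_{-i})$ is properly quasi-monotone on $K_i(x)$;*
- (b) *$D_i=K_i$, and there is a strong-to-$w^*$ upper semicontinuous map $\Theta_i:C\rightrightarrows X_i^*$ with nonempty $w^*$-compact values such that $\Theta_i(x)\subseteq T_i(x)\setminus\{0\}$ for all $x$.*

*Then (2.1) has a solution. In particular, $QVI^*(T,K)\ne\emptyset$ if $I$ is finite.*

Taking $I$ finite and $D_i=\operatorname{int}K_i$ recovers [1, Theorem 2.6]. In separable spaces, reflexive or not, condition (iv) holds automatically, so (i)–(iii) suffice.

## 3. Stability for the failure of Minty-type inequalities

### 3.1. Objections to a point

Let $A$ and $T$ be as in subsection 2.1, and let $D$ be a test set of $A$. For $z\in A$, define the set of *objections* to $z$ by
$$P(z)=\{y\in D:\ \langle y^*,z-y\rangle>0\text{ for some }y^*\in T(y)\}.$$
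Thus $z\in M^E(T,D)$ if and only if $P(z)=\emptyset$. A closed half-space containing a set $Z\subseteq A$ also contains $\overline{\operatorname{conv}}\,Z$, so
$$z\in\overline{\operatorname{conv}}\,Z\implies P(z)\subseteq\bigcup_{w\in Z}P(w).\tag{3.1}$$

Part (i) of the next lemma refines the passage from Minty to Stampacchia solutions in [3] and [1, Lemma 3.7].

**Lemma 3.1.** *Let $T$ be quasi-monotone and locally upper sign-continuous on $A$, and let $z\in A\setminus S^*(T,A)$.*

(i) *The point $z$ lies in the norm closure of $P(z)$. Every $\psi\in Y^*$ that is constant on $P(z)$ is constant on $A$.*

(ii) *There is $\psi\in Y^*$, nonconstant on $A$, such that*
$$w\in A,\ \ z\notin P(w)\implies\psi(w)\le\psi(z).\tag{3.2}$$
*If $z\in D$, every $\psi\in T(z)\setminus\{0\}$ has these properties.*

(iii) *Every $\psi$ as in* (ii) *is nonconstant on $P(z)$ and satisfies $\psi\le\psi(z)$ there.*

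*Proof.* (i) Take $V$ and $\Phi$ from local upper sign-continuity at $z$, and put
$$h(y)=\max_{z^*\in\Phi(z)}\langle z^*,y-z\rangle.$$
The set $\Phi(z)$ is norm bounded, so $h$ is norm continuous. Since $z\notin S^*(T,A)$, Sion's theorem gives
$$\inf_{y\in A}h(y)=\max_{z^*\in\Phi(z)}\inf_{y\in A}\langle z^*,y-z\rangle<0.$$
Hence $U=\{y\in A:h(y)<0\}$ is nonempty and relatively open in $A$, and $U\cap D$ is dense in $U$.

Fix $y\in U\cap D$ and write $y_s=z+s(y-z)$. For all small $s>0$ we have $y_s\in V$ and $h(y_s)=sh(y)<0$. Upper sign-continuity of $\Phi$ then gives $t\in\,]0,s[$ and $y^*\in\Phi(y_t)$ with $\langle y^*,y-z\rangle<0$. Since $y_t\in D$, it follows that $y_t\in P(z)$. Letting $s\to0$ proves the first assertion.

If $\psi$ is constant on $P(z)$, its value there is therefore $\psi(z)$. The points $y_t$ show that $\psi=\psi(z)$ on $U\cap D$, and hence on $U$. For $y\in U$ and $w\in A$, we have $y+t(w-y)\in U$ for small $t>0$. Thus $\psi(w)=\psi(y)$.

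(ii) Let $z\in D$ and $\psi\in T(z)\setminus\{0\}$. Such a $\psi$ exists because $\Phi(z)\neq\emptyset$. It is nonconstant on $A$, since otherwise $z\in S^*(T,A)$. The definition of $P(w)$ gives (3.2). If $z\notin D$, then $z\notin\operatorname{qri}A$, and we take a functional that is nonconstant on $A$ and maximized at $z$.

(iii) Nonconstancy follows from (i). If $y\in P(z)$, quasi-monotonicity gives $z\notin P(y)$, so (3.2) applies with $w=y$. □

### 3.2. Lower semicontinuity and selections

In the product setting, define
$$P_i(x,z)=\{y\in D_i(x):\sigma_i(x,y,z)>0\},\qquad (x,z)\in\operatorname{Gr}K_i.$$

**Proposition 3.2.** *If $(T_i,D_i)$ is weakly net-lower sign-continuous, then $P_i:\operatorname{Gr}K_i\rightrightarrows C_i$ is lower semicontinuous for the weak topologies.*

*Proof.* Otherwise there are a weakly open set $V$, a point $y\in P_i(x,z)\cap V$, and a net $(x^\alpha,z^\alpha)\to(x,z)$ in $\operatorname{Gr}K_i$ with $P_i(x^\alpha,z^\alpha)\cap V=\emptyset$. Along any subnet, any choice $y^\beta\in D_i(x^\beta)$ converging weakly to $y$ eventually lies in $V$. Hence $\sigma_i(x^\beta,y^\beta,z^\beta)\le0$ eventually. Definition 2.4 gives $\sigma_i(x,y,z)\le0$, a contradiction. □

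The next lemma is Michael's construction [15, section 5] in the form that we need.

**Lemma 3.3.** *Let $O$ be metrizable, $Q\subseteq\ell_2$ compact and convex, and $\Gamma:O\rightrightarrows Q$ lower semicontinuous with nonempty values. Put $H(x)=\overline{\operatorname{conv}}\,\Gamma(x)$. Then $H$ has a continuous selection $f$ such that*
$$\phi(f(x))<\max_{H(x)}\phi$$
*for every $x\in O$ and every nonconstant continuous affine function $\phi:H(x)\to\mathbb R$.*

*Proof.* Convex hulls and closures preserve lower semicontinuity, so $H$ has continuous selections $h_k$ with pointwise dense values. Put $f=\sum_{k\ge1}2^{-k}h_k$. The series converges uniformly and defines a continuous selection of $H$. Given $x$ and $\phi$, choose $k$ with $\phi(h_k(x))<\max_{H(x)}\phi$. Since $f(x)=2^{-k}h_k(x)+(1-2^{-k})u$ for some $u\in H(x)$, the inequality follows. □

## 4. Existence results for quasi-variational inequality problems

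### 4.1. Existence under lower semicontinuity of the objection maps

**Theorem 4.1.** *Let $I$ and the sets $C_i$ be as in Theorem 2.5, and assume its conditions* (i) *and* (ii). *For each $i$, let $D_i$ be a test map for which $P_i$ is weakly lower semicontinuous on $\operatorname{Gr}K_i$. Assume that each $i$ satisfies one of the following:*

(A) *for every $x\in C$, the set $K_i(x)$ is separable or $M_i(x)\ne\emptyset$;*

(B) *$D_i=K_i$, and there is a map $\tau_i:C\to X_i^*$ such that, whenever a sequence $x^m$ converges strongly to $x$ in $C$, the set $T_i(x)\setminus\{0\}$ meets the $w^*$-closed linear span of $\{\tau_i(x^m):m\ge1\}$.*

*Then (2.1) has a solution.*

We first pass to a metrizable subset of $C$ by a standard closing-off argument.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, there are nonempty closed convex sets $C_i'\subseteq C_i$, a countable strongly dense subset $\Omega$ of $C'=\prod_iC_i'$, and bounded linear maps $q_i:X_i\to\ell_2$ such that, for all $i\in I$ and $a\in\Omega$:*

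(R1) *$q_i$ is weak-to-norm continuous on $C_i$ and injective on $C_i'$;*

(R2) *$q_i(K_i(a)\cap C_i')=q_i(K_i(a))$;*

(R3) *$M_i(a)$ meets $C_i'$ if it is nonempty, and $K_i(a)\subseteq C_i'$ if $K_i(a)$ is separable;*

(R4) *in case* (B), *$\tau_i(a)$ vanishes on $\ker q_i$.*

*Proof.* Fix $c\in C$. To countable sets $\Omega_i\subseteq C_i$ containing $c_i$, associate the countable set
$$\Omega=\Big\{a\in\prod_i\Omega_i:\ a_i=c_i\text{ for all but finitely many }i\Big\}.$$
Start with $\Omega_i=\{c_i\}$ and $\Psi_i=\{0\}\subseteq X_i^*$. At each stage, add to $\Omega_i$ the midpoints of its pairs of points. For every $a$ in the current set $\Omega$, also add to $\Omega_i$:

- a point of $M_i(a)$, if there is one;
- a countable norm dense subset of $K_i(a)$, if $K_i(a)$ is separable;
- for each finite list $\psi_1,\dots,\psi_m\in\Psi_i$, a countable subset of $K_i(a)$ whose image under $(\psi_1,\dots,\psi_m)$ is dense in the image of $K_i(a)$.

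At the same stage, add to $\Psi_i$ a norm-one functional norming $u-v$ for each pair $u\ne v$ in $\Omega_i$. In case (B), also add $\tau_i(a)$ for each $a\in\Omega$.

Take unions over all finite stages and keep the same notation. The sets remain countable, and every $a\in\Omega$ appears at a finite stage. Let $C_i'$ be the norm closure of $\Omega_i$. It is convex, and $\Omega$ is strongly dense in $C'$. Enumerate $\Psi_i=\{\psi_k:k\ge1\}$, allowing repetitions, and define
$$q_i(y)=\Big(\frac{2^{-k}\psi_k(y)}{1+\|\psi_k\|}\Big)_{k\ge1}.$$

The tails of this sequence are uniformly small on the bounded set $C_i$, which gives the continuity in (R1). If $u\neq v$ in $C_i'$, choose $u',v'\in\Omega_i$ with $\|u-u'\|+\|v-v'\|<\|u-v\|/2$. The functional norming $u'-v'$ is positive at $u-v$. This gives injectivity.

By the third kind of addition and the tail estimate, $q_i(K_i(a)\cap C_i')$ is dense in $q_i(K_i(a))$. It is also compact, so (R2) holds. Properties (R3) and (R4) hold by construction. □

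*Proof of Theorem 4.1.* Take the objects given by Lemma 4.2. Unless stated otherwise, $C_i'$ and $C'$ carry their weak topologies. By (R1), $q_i$ is a homeomorphism of the compact set $C_i'$ onto its image. Since $I$ is at most countable, $C'$ is compact and metrizable. Fix a compatible metric $d$ on $C'$, and a sequence $(a^n)$ in $\Omega$ in which every element of $\Omega$ occurs infinitely often.

*Step 1: construction of a fixed point.* Put
$$O_i=\{x\in C':\ x_i\in K_i(x),\ P_i(x,x_i)\ne\emptyset\}.$$
The map $x\mapsto q_i(P_i(x,x_i))$ is lower semicontinuous on $O_i$, with nonempty values in the compact convex set $q_i(C_i)$. If $O_i\ne\emptyset$, let $f_i:O_i\to\ell_2$ be the function given by Lemma 3.3.

Using (R2) and (R3), choose $g_i^n\in K_i(a^n)\cap C_i'$ by the following rules.

1. If $M_i(a^n)\ne\emptyset$, take $g_i^n\in M_i(a^n)$.
2. If $M_i(a^n)=\emptyset$ and $O_i\ne\emptyset$, choose $o_i^n\in O_i$ with $d(o_i^n,a^n)<d(a^n,O_i)+1/n$. Then choose $g_i^n$ so that
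$$\|q_i(g_i^n)-f_i(o_i^n)\|=\operatorname{dist}\big(f_i(o_i^n),q_i(K_i(a^n))\big).\tag{4.1}$$
3. Otherwise, choose $g_i^n$ arbitrarily.

For $x\in C'$, define
$$G_i(x)=\{w\in C_i':\ (x,w)\text{ is the limit of a subsequence of }(a^n,g_i^n)\}$$
and $F_i(x)=\overline{\operatorname{conv}}\,G_i(x)$. The graph of $G_i$ is closed. Its values are nonempty, because $\Omega$ is dense and $C_i'$ is compact. By hypothesis (i), $F_i(x)\subseteq K_i(x)\cap C_i'$.

The graph of $F_i$ is also closed. Indeed, if $w\notin F_i(x)$, choose $\xi\in X_i^*$ and $r\in\mathbb R$ with $\max_{G_i(x)}\xi<r<\xi(w)$. The map $G_i$ is upper semicontinuous, since its graph is closed and $C_i'$ is compact. Hence $F_i(x')\subseteq\{\xi\le r\}$ for all $x'$ near $x$.

The fixed point theorem applied to $\prod_iF_i$ gives $\bar x\in C'$ such that
$$\bar x_i\in\overline{\operatorname{conv}}\,G_i(\bar x)\subseteq K_i(\bar x)\quad\forall i\in I.\tag{4.2}$$

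We show that $\bar x$ solves (2.1). Suppose that $z:=\bar x_i\notin S^*(T_i(\cdot,\bar x_{-i}),K_i(\bar x))$ for some $i$. Abbreviate
$$G=G_i(\bar x),\qquad P(w)=P_i(\bar x,w),\qquad q=q_i.$$
Lemma 3.1 applies with $A=K_i(\bar x)$. In particular $P(z)\ne\emptyset$, so $\bar x\in O_i$. Put $p=f_i(\bar x)$.

*Step 2: a property of the cluster set.*

**Claim.** *Let $Z\subseteq G$ be weakly closed, and suppose that $z$ lies in the norm closure of $\bigcup_{w\in Z}P(w)$. Then $p\in q(Z)$. In case* (A), *moreover, $P(z)\subseteq C_i'$.*

For each $k$, choose $w^k\in Z$ such that $P(w^k)$ meets the relatively weakly open set
$$V_k=\{v\in C_i:\|q(v)-q(z)\|<1/k\}.$$
The point $(\bar x,w^k)$ is a subsequential limit of the points $(a^n,g_i^n)\in\operatorname{Gr}K_i$. By lower semicontinuity of $P_i$, we can choose $n_1<n_2<\cdots$ with
$$d(a^{n_k},\bar x)<\tfrac1k,\qquad\|q(g_i^{n_k})-q(w^k)\|<\tfrac1k,\qquad P_i(a^{n_k},g_i^{n_k})\cap V_k\ne\emptyset.\tag{4.3}$$
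The last condition shows that $g_i^{n_k}\notin M_i(a^{n_k})$. Thus $M_i(a^{n_k})=\emptyset$, and $g_i^{n_k}$ was chosen by rule 2.

Write $A_k=K_i(a^{n_k})$. By (4.3), $A_k$ meets $V_k$. By (R2), there is $z^k\in A_k\cap C_i'\cap V_k$. By (R1), $z^k\to z$ weakly, so $(a^{n_k},z^k)\to(\bar x,z)$ in $\operatorname{Gr}K_i$. Since $P_i(a^{n_k},z^k)\subseteq A_k$, a second use of lower semicontinuity gives
$$\text{every weak neighbourhood of a point of }P(z)\text{ meets }A_k\text{ for all large }k.\tag{4.4}$$
In case (A), each $A_k$ is separable and hence lies in $C_i'$ by (R3). Since $C_i'$ is weakly closed, (4.4) gives $P(z)\subseteq C_i'$.

In both cases, consider the set
$$\{u\in\ell_2:\operatorname{dist}(u,q(A_k))\to0\}.$$
It is closed, it is convex because the sets $A_k$ are convex, and it contains $q(P(z))$ by (4.4). Therefore it contains $p$.

Since $\bar x\in O_i$, we have $d(o_i^{n_k},\bar x)\le2d(a^{n_k},\bar x)+1/n_k\to0$. Hence $f_i(o_i^{n_k})\to p$. Now (4.1) gives $q(g_i^{n_k})\to p$, and (4.3) gives $q(w^k)\to p$. As $q(Z)$ is compact, the claim is proved.

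By (3.1) and Lemma 3.1(i), the claim applies to every weakly closed $Z\subseteq G$ with $z\in\overline{\operatorname{conv}}\,Z$. By (4.2), it applies to $Z=G$.

*Step 3: choice of a functional.* We choose a functional $\psi$ as in Lemma 3.1(ii) and a weakly compact convex set $L$, with $C_i'\cup P(z)\subseteq L\subseteq C_i$, such that $\psi$ is constant on each fibre of $q|_L$.

In case (A), take any $\psi$ from Lemma 3.1(ii) and $L=C_i'$. The claim gives $P(z)\subseteq L$, and $q$ is injective on $L$.

In case (B), choose $b^m\in\Omega$ converging strongly to $\bar x$. Take $\psi\in T_i(\bar x)\setminus\{0\}$ in the $w^*$-closed span of the functionals $\tau_i(b^m)$. Since $z\in K_i(\bar x)=D_i(\bar x)$, Lemma 3.1(ii) applies to $\psi$. By (R4), $\psi$ vanishes on $\ker q$, so we may take $L=C_i$.

In either case, $\psi=\phi\circ q$ on $L$ for an affine function $\phi$ on $q(L)$. The function $\phi$ is continuous, because $q:L\to q(L)$ is a quotient map between compact Hausdorff spaces. By Lemma 3.1(iii), $\phi$ is nonconstant and bounded above by $\psi(z)$ on $\overline{\operatorname{conv}}\,q(P(z))\subseteq q(L)$. Lemma 3.3 gives $\phi(p)<\psi(z)$. Consequently,
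$$w\in C_i',\ \ q(w)=p\implies\psi(w)<\psi(z).\tag{4.5}$$

*Step 4: the contradiction.* Let $w\in G$. If $z\notin P(w)$, then $\psi(w)\le\psi(z)$ by (3.2). If $z\in P(w)$, the claim with $Z=\{w\}$ gives $q(w)=p$, and (4.5) applies. Thus $\psi\le\psi(z)$ on $G$.

By (4.2), $z$ is the barycenter of a probability measure $\mu$ on $G$. Since $\int\psi\,d\mu=\psi(z)$, the measure $\mu$ is concentrated on the weakly compact set
$$Z=\{w\in G:\psi(w)=\psi(z)\}.$$
Hence $z\in\overline{\operatorname{conv}}\,Z$. The claim now gives $w\in Z$ with $q(w)=p$, which contradicts (4.5). □

### 4.2. Existence under direct assumptions on the data

*Proof of Theorem 2.5.* By Proposition 3.2, each $P_i$ is weakly lower semicontinuous. By Proposition 2.3, condition (iv)(a) implies (A).

Under (iv)(b), choose any $\tau_i(x)\in\Theta_i(x)$ for each $x\in C$. Let $x^m\to x$ strongly. Since $\Theta_i$ is upper semicontinuous and $\Theta_i(x)$ is $w^*$-compact, the sequence $(\tau_i(x^m))$ has a $w^*$-cluster point in $\Theta_i(x)\subseteq T_i(x)\setminus\{0\}$. Thus (B) holds, and Theorem 4.1 applies. □

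Because interior points are no longer required, operators that may vanish can be handled by adding a coordinate.

**Corollary 4.3.** *Let $I$ and the sets $C_i$ be as in Theorem 2.5, and assume its conditions* (i) *and* (iii). *Suppose that every $T_i(\cdot,x_{-i})$ is quasi-monotone and upper sign-continuous, with nonempty convex $w^*$-compact values. Assume that each $i$ satisfies one of the following:*

(a) *for every $x\in C$, the set $K_i(x)$ is separable or $T_i(\cdot,x_{-i})$ is properly quasi-monotone on it;*

(b) *$D_i=K_i$ and $T_i$ is strong-to-$w^*$ upper semicontinuous.*

*Then some $\bar x\in C$ satisfies $\bar x_i\in S(T_i(\cdot,\bar x_{-i}),K_i(\bar x))$ for all $i$. In particular, $QVI(T,K)\ne\emptyset$ if $I$ is finite.*

*Proof.* Replace $X_i$ by $X_i\times\mathbb R$. Replace $C_i$, $K_i(x)$, and $D_i(x)$ by their products with $\{0\}$, and $T_i(x)$ by $T_i(x)\times\{1\}$. Test sets remain test sets, and the pairings $\langle y^*,z-y\rangle$ are unchanged. The new operators never contain zero, so they are locally upper sign-continuous. Theorem 2.5 applies, with $\Theta_i=T_i\times\{1\}$ in case (b). Deleting the added coordinates gives the result. □

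**Remark 4.4.** For weakly closed constraint maps with separable values, Theorem 2.5 and Corollary 4.3 replace proper quasi-monotonicity by quasi-monotonicity in [1, Corollary 4.4(a)] and in both parts of [1, Corollary 4.7].

## 5. Final comments

In [1], interior points and proper quasi-monotonicity serve to make the parametrized Minty problems solvable. Example 1 shows that this solvability can fail at every parameter. Theorem 2.5 shows that, for separable constraint sets, the remaining hypotheses still yield a solution of the quasi-variational inequality.

We leave two questions open. First, we do not know whether condition (iv) can be deleted for nonseparable constraint sets. The proof needs it only to make the functional of Step 3 factor through $q_i$. Second, we do not know whether Theorem 2.5 holds for uncountably many factors. Countability of $I$ is used to obtain the metrizable set $C'$ on which the selections are constructed.

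## References

[1] D. Aussel, K. Cao Van, and D. Salas, *Quasi-variational inequality problems over product sets with quasi-monotone operators*, SIAM J. Optim., 29 (2019), DOI 10.1137/18M1191270.

[2] D. Aussel and J. Cotrina, *Quasimonotone quasivariational inequalities: Existence results and applications*, J. Optim. Theory Appl., 158 (2013), pp. 637–652.

[3] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl., 121 (2004), pp. 445–450.

[4] D. Aussel and A. Sultana, *Quasi-variational inequality problems with non-compact valued constraint maps*, J. Math. Anal. Appl., 456 (2017), pp. 1482–1494.

[5] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Program., 57 (1992), pp. 15–48.

[6] M. Castellani and M. Giuli, *An existence result for quasiequilibrium problems in separable Banach spaces*, J. Math. Anal. Appl., 425 (2015), pp. 85–95.

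[7] M. Castellani and M. Giuli, *Existence of quasiequilibria in metric vector spaces*, J. Math. Anal. Appl., 484 (2020), 123751.

[8] J. Cotrina, A. Hantoute, and A. Svensson, *Coerciveness condition for quasi-equilibrium problems*, arXiv:1901.09116, 2019.

[9] J. Cotrina and A. Svensson, *Finite intersection property for bifunctions and existence for quasi-equilibrium problems*, arXiv:2002.04769, 2020.

[10] J. Cotrina and J. Zúñiga, *Quasi-equilibrium problems with non-self constraint map*, arXiv:1803.03707, 2018.

[11] A. Daniilidis and N. Hadjisavvas, *Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions*, J. Optim. Theory Appl., 102 (1999), pp. 525–536.

[12] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc., 3 (1952), pp. 170–174.

[13] N. Hadjisavvas, *Continuity and maximality properties of pseudomonotone operators*, J. Convex Anal., 10 (2003), pp. 465–475.

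[14] N. Hadjisavvas and S. Schaible, *Quasimonotone variational inequalities in Banach spaces*, J. Optim. Theory Appl., 90 (1996), pp. 95–111.

[15] E. Michael, *Continuous selections. I*, Ann. of Math. (2), 63 (1956), pp. 361–382.

[16] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Lecture Notes in Math. 1757, Springer, Berlin, 2001.

[17] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[18] A. Sultana and S. Valecha, *A class of quasi-variational inequalities with unbounded constraint maps: Existence results and applications*, arXiv:2301.05482, 2023.

[19] N. X. Tan, *Quasivariational inequalities in topological linear locally convex Hausdorff spaces*, Math. Nachr., 122 (1985), pp. 231–245.
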